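# How Many Features Leak the Model in Contextual Linear Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a service that predicts the $n$ costs of a linear program from $d$ features through a hidden matrix and discloses only the optimal decision. Under a condition on the feasible set, Elmachtoub, Lin and Liu (2026) showed that decisions determine the matrix up to scale when it has rank $n$. We ask whether using fewer features than costs protects the model. For generic matrices, we give the exact dimension of the attacker's ambiguity on every polytope. Some polytopes with vertices in $\{0,1,2\}^n$ satisfy their condition and still hide the model whenever $d<n$. Our main result is that 0/1 problems leak much earlier. On every 0/1 polytope that is not a product, a matrix with independent entries from a symmetric density is identified with high probability once $d\ge(1/2+o(1))n$. If each decision selects exactly $k$ items, where $\log n\ll k\ll n$, a Gaussian matrix is identified once $d\ge(2+o(1))k\log(n/k)$. Both constants are optimal.

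## 1 Introduction

A predict-then-optimize system estimates a cost vector from a context and then solves a linear program with that cost. Such systems often have many more costs than features. The shortest path experiment of Elmachtoub and Grigas (2022), for example, predicts 40 edge costs from 5 features.

Elmachtoub, Lin and Liu (2026), henceforth ELL, studied an attacker who submits contexts $x\in\mathbb R^d$ and sees the optimal decision for the cost $Px\in\mathbb R^n$. Their *facet condition* requires $n+1$ facet normals, any $n$ of which are linearly independent. Under it, they prove that decisions identify $P$ up to scale, provided that $P$ has rank $n$. This proviso suggests a defense that never perturbs a decision: keep the number of features small. It leads to two questions: (i) what do decisions reveal when $d<n$, and (ii) how many features can a model use before it leaks?

The argument of ELL does not reach these questions. It uses boundary contexts, at which an entire facet is optimal. When $d<n$, a generic predictor has no boundary contexts, and it may never return some of the vertices.

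In this paper, we work with the edges between decisions that the predictor does return. For 0/1 polytopes, we show that these edges reveal the whole matrix at essentially the dimension where linear programming can recover a single integer point $z$ from $P^\top z$.

**Contributions.**

- We compute the dimension of the attacker's ambiguity for every polytope and every generic predictor (Theorem 3.2). The rank assumption of ELL cannot be weakened in general (Proposition 4.1).
- For every non-product 0/1 polytope, we prove identification from $n/2+O((n\log n)^{2/3})$ features (Theorem 3.7). When decisions select $k$ items, an explicit number $\delta(n,k)\le 2k\log(n/k)+3k/2$ replaces $n/2$ (Theorem 3.8).
- We give 0/1 problems that hide the model almost up to each of these thresholds (Theorem 4.2).

**Related work.** The closest result is the identification theorem of ELL. Recent work on inverse optimization gives tight guarantees for predicting decisions (Fatemi et al., 2026; Gupta et al., 2026), which does not require identifying the parameters. Peyré et al. (2026) study cost identification in optimal transport.

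Our geometric tools come from rigidity and Minkowski decomposition. Theorem 3.2 applies a formula of Lovász (1977) and is analogous to the parallel redrawing count of Whiteley (1989). Describing summands by edge multipliers is classical (Shephard, 1963; McMullen, 1996). Higashitani et al. (2026) proved that a 0/1 polytope is decomposable only if it is a product. We use related ideas for its projections, which are no longer 0/1 polytopes.

The values $n/2$ and $\delta(n,k)$ are known thresholds for recovering one binary vector (Donoho and Tanner, 2010; Stojnic, 2010; Mangasarian and Recht, 2011). Our contribution is to show that they govern recovery of the matrix, uniformly over feasible sets. The use of entropy inequalities to prove thresholds goes back at least to Rossignol (2006).

**Notation.** The standard basis is $\mathbf e_1,\dots,\mathbf e_n$, and $\mathbf 1$ is its sum. For a polytope $Q$, we write $Q^x$ for the face minimizing $x^\top q$. An edge $[u,v]$ is identified with the vector $\pm(u-v)$. The variable $B_m$ is binomial with parameters $m$ and $1/2$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

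## 2 Model Formulation

Let $S\subset\mathbb R^n$ be a polytope with direction space $D=\operatorname{span}(S-S)$, where $\dim D\ge2$. Put
$$W^\star(c)=\operatorname*{argmin}_{w\in S}c^\top w .$$
The decision-maker deploys $P\in\mathbb R^{n\times d}$, where $2\le d\le n$ throughout. It answers the context $x$ with a vertex $w^\star(Px)$ of the face $F(x)=W^\star(Px)$.

We call $P$ *generic* if its entries are algebraically independent over the field $\mathbb K$ generated by the vertex coordinates of $S$. A random matrix with a density is almost surely generic.

A *splitting* is an ordered pair of nonzero subspaces with $D=U\oplus U'$. We call $S$ a *product* if, for some splitting, it is the sum of a polytope parallel to $U$ and a polytope parallel to $U'$. The costs of the two factors can then be rescaled separately without changing any decision. The facet condition excludes products, since the facet normals of a product lie in two complementary subspaces.

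**Attackers.** The attacker knows $S$ and may query every context.

**Definition 2.1.** A matrix $P^a$ is *consistent* with $P$ if $w^\star(Px)\in W^\star(P^ax)$ for all $x\notin\ker P$. The predictor $P$ is *identified* if every consistent $P^a$ satisfies $P^{a\top}=\gamma P^\top$ on $D$ for some $\gamma\ge0$.

For full-dimensional $S$ and $P^a\ne0$, this says that $P^a=\gamma P$ with $\gamma>0$. It therefore gives loss calibration in the sense of ELL.

**Defense.** The decision-maker answers exactly but limits $d$. Since the attacker can observe the decision rule, the object being protected is the predicted cost.

## 3 Model Extraction

### 3.1 Vulnerability identification

Call a face of $S$ *visible* if it equals $F(x)$ for some $x\neq0$. Let $E(P)$ be the set of visible edges, and define the linear space
$$\mathcal L(P)=\{P^a:\ \text{each } e\in E(P) \text{ has } P^{a\top}e=\lambda_eP^\top e\text{ for some }\lambda_e\in\mathbb R\}.$$
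We call $\lambda_e$ the *multiplier* of $e$.

**Proposition 3.1.** *Let $P$ be generic. Every consistent matrix lies in $\mathcal L(P)$. Conversely, every $P^a\in\mathcal L(P)$ sufficiently close to $P$ satisfies $W^\star(P^ax)=W^\star(Px)$ for all $x$.*

Let $\operatorname{amb}(P)=\dim\{P^{a\top}|_D:P^a\in\mathcal L(P)\}$. By Proposition 3.1, a generic $P$ is identified exactly when $\operatorname{amb}(P)=1$.

**Theorem 3.2.** *For generic $P$,*
$$\operatorname{amb}(P)=\max\Big\{m-d\Big(\sum_{j=1}^m\operatorname{rank}E_j-\dim D\Big)\Big\},$$
*where the maximum is over all partitions of $E(P)$ into nonempty sets $E_1,\dots,E_m$.*

Once the predictor is identified, nonadaptive inverse optimization extracts it in the limit.

**Corollary 3.3.** *Let $S$ be full-dimensional, and let $P$ be generic and identified. Draw contexts independently from a distribution with full support. If $\|P^N\|_F=1$ and $P^N$ makes the first $N$ responses optimal, then $P^N\to P/\|P\|_F$ almost surely.*

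### 3.2 Problems with 0/1 decisions

Call $E(P)$ *connected* if no splitting satisfies $E(P)\subseteq U\cup U'$. A connected set necessarily spans $D$. Theorem 3.2 shows that connectivity is necessary for identification. In general it is not sufficient, because a partition with many parts can also have value above one. For 0/1 polytopes, this second obstruction disappears in the ranges we need.

**Theorem 3.4.** *Let $S$ be a 0/1 polytope, let $P$ be generic, and let $d\ge3$. Suppose that $d\ge n/2+1$, or that no vertex has more than $d-2$ ones. Then $P$ is identified if and only if $E(P)$ is connected.*

We next derive connectivity from a recovery property of single points. Call $z$ *confusable* if $P^\top z=P^\top w$ for some $w\in S\setminus\{z\}$. Let $P_t$ consist of the first $t$ columns of $P$, and set
$$\eta_t=\sup_{z\in\mathbb Z^n\cap\operatorname{aff}S}\mathbb P\{z\text{ is confusable under }P_t\}.$$

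**Theorem 3.5.** *Let $S$ be a non-product 0/1 polytope, and let the columns of $P$ be i.i.d. with a density. Suppose that $\eta_{d_0}\le\exp(-\Lambda)$, where $d_0\ge2$ and $\Lambda\ge10\log n$. If*
$$d-d_0\ge250\,(1+d/\Lambda)\log^2n,\tag{1}$$
*then $E(P)$ is connected with probability at least $1-n^{-2}$.*

Any fixed splitting can be ruled out using three points. There are exponentially many splittings, however, and $\Lambda=o(n)$ near the threshold, so a union bound fails. The proof instead shows that each new feature shrinks the expected number of excess components of $E(P)$ by a definite factor.

### 3.3 Feature thresholds

**Assumption 3.6.** The columns of $P$ are i.i.d., with a density invariant under changing the sign of any coordinate.

This covers Gaussian matrices and the uniform ground-truth matrices in the experiments of ELL. It also allows rows of arbitrarily different scales.

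**Theorem 3.7.** *Let $S\subset\mathbb R^n$ be any non-product 0/1 polytope. Under Assumption 3.6, if*
$$d\ge n/2+C(n\log n)^{2/3},$$
*then $P$ is identified with probability at least $1-n^{-2}$.*

Far fewer features suffice when decisions are sparse. For $1\le k\le n/2$ and $g\sim N(0,1)$, define
$$\delta=\delta(n,k)=\min_{\tau\in\mathbb R}\big\{k\,\mathbb E(\tau-g)_+^2+(n-k)\,\mathbb E(g-\tau)_+^2\big\}.\tag{2}$$
The objective is at least $k(1+\tau^2)$. Taking $\tau=\sqrt{2\log(n/k)}$ and using $\mathbb E(g-\tau)_+^2\le\frac12\exp(-\tau^2/2)$ gives an upper bound, so
$$k\le\delta\le2k\log(n/k)+3k/2.\tag{3}$$
Also $\delta\le n/2$, with equality at $k=n/2$. Gaussian tail asymptotics give $\delta\sim2k\log(n/k)$ as $k/n\to0$.

**Theorem 3.8.** *Let $S$ be any non-product 0/1 polytope whose vertices all have exactly $k\le n/2$ ones. If $P$ has independent standard Gaussian entries and*
$$d\ge\delta+C(\delta\log n)^{2/3}+C\log^2n,$$
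*then $P$ is identified with probability at least $1-n^{-2}$.*

For example, spanning trees of the complete graph on $m$ nodes and $m\times m$ assignments both involve $\Theta(m^2)$ costs. Their predictors are identified with $O(m\log m)$ features.

The fractional knapsack problems used by ELL need not have 0/1 vertices, but a direct argument gives the same leading bound $n/2$.

**Proposition 3.9.** *Let $S=\{w\in[0,1]^n:a^\top w\le b\}$, where $a>0$ and $0<b<\sum_ia_i$. Under Assumption 3.6 with $d\ge3$, identification fails with probability at most $(n-1)\mathbb P\{B_{n-3}\ge d-2\}$.*

## 4 Preventing Model Extraction

We now show that limiting the number of features can protect a model up to these bounds. Once a third coordinate value is allowed, a single missing feature can suffice.

**Proposition 4.1.** *The polytope $Z=[0,1]^n+[0,\mathbf 1]$ has vertices in $\{0,1,2\}^n$ and satisfies the facet condition. Every generic $P$ has $\operatorname{amb}(P)\ge n+1-d$, so it is not identified when $d<n$.*

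For 0/1 problems, consider
$$K=\Big\{w\in[0,1]^n:\sum_iw_i\le n-1\Big\},\qquad R=\operatorname{conv}\big(\{y\}\cup\{y-\mathbf e_i+\mathbf e_j:i\le k<j\}\big),$$
where $y=\mathbf e_1+\dots+\mathbf e_k$. The first problem must reject at least one item. The second may exchange at most one item of an existing selection.

**Theorem 4.2.** *Neither $K$ nor $R$ is a product, and the following hold.*

*(a) Let $S=K$ and $d\le n/2-s$ with $s>0$. Under Assumption 3.6, with probability at least $1-\exp(-2s^2/n)$, every positive rescaling of the rows of $P$ preserves the optimal face at every context.*

*(b) Let $S=R$ and $d\le\delta-C\sqrt{\delta\log n}$. A standard Gaussian $P$ is identified with probability at most $n^{-2}$.*

Thus the worst-case threshold over non-product 0/1 polytopes is $(1/2+o(1))n$. Among those with $k$ ones per vertex, the Gaussian threshold is $(1+o(1))\delta(n,k)$ whenever $k/\log n\to\infty$.

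## 5 Conclusion

Full rank is necessary for identification on some polytopes, but about half as many features suffice on every non-product 0/1 polytope. When decisions select $k\ll n$ items, about $2k\log(n/k)$ features suffice. These thresholds are optimal over their classes, although an individual problem can leak earlier. The results concern exact responses and place no limit on the number of queries. The query cost near the threshold, and the correct order of the second terms, remain open.

## References

- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford.
- V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.
- D. Donoho and J. Tanner (2010). Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.* 43.
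- A. Elmachtoub and P. Grigas (2022). Smart "predict, then optimize". *Management Sci.* 68.
- A. Elmachtoub, T. Lin and W. Liu (2026). Preventing model extraction in contextual linear optimization. arXiv:2610.29918.
- P. Fatemi, H. Maskan, S. Sra and P. Mohajerin Esfahani (2026). Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.
- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. Woodruff (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.
- A. Higashitani, A. Padrol and R. Sanyal (2026). Indecomposability of 0/1-polytopes. arXiv:2605.22594.
- L. Lovász (1977). Flats in matroids and geometric graphs. In *Combinatorial Surveys*.
- O. Mangasarian and B. Recht (2011). Probability of unique integer solution to a system of linear equations. *European J. Oper. Res.* 214.
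- P. McMullen (1996). Weights on polytopes. *Discrete Comput. Geom.* 15.
- G. Peyré, C. Poon and O. Tron (2026). Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.
- O. Raz and A. Wigderson (2019). Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423.
- R. Rossignol (2006). Threshold for monotone symmetric properties through a logarithmic Sobolev inequality. *Ann. Probab.* 34.
- R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge.
- G. Shephard (1963). Decomposable convex polyhedra. *Mathematika* 10.
- M. Stojnic (2010). Recovery thresholds for $\ell_1$ optimization in binary compressed sensing. *ISIT*.
- J. Wendel (1962). A problem in geometric probability. *Math. Scand.* 11.
- W. Whiteley (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.* 4.

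# Supplementary Material

## A Additional Technical Material

### A.1 Results from the literature

**(F1)** (Lovász, 1977; Raz and Wigderson, 2019, Theorem 5.2 and Section 7.) Let $Y_1,\dots,Y_N$ be nonzero subspaces defined over $\mathbb K$. Let $H$ be a hyperplane whose normal has algebraically independent coordinates over $\mathbb K$. Then, minimizing over partitions $\{I_j\}$ of the indices,
$$\dim\sum_i(Y_i\cap H)=\min\sum_j\Big(\dim\sum_{i\in I_j}Y_i-1\Big).$$

**(F2)** (Schneider, 2014, Section 5.1.) Suppose that polytopes $Q_1,\dots,Q_{d-1}\subset\mathbb R^d$ contain segments, one each, with linearly independent directions. Then there is $x\ne0$ for which no $Q_j^x$ is a point. Indeed, the mixed volume $V(Q_1,\dots,Q_{d-1},[0,1]^d)$ is positive. It is a linear combination of the $(d-1)$-dimensional mixed volumes of $Q_1^x,\dots,Q_{d-1}^x$, which vanish when an argument is a point.

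**(F3)** (Subadditivity of entropy; Boucheron et al., 2013, Theorem 4.10.) Let $h(p)=p\log(1/p)$. If $f$ is a symmetric $\{0,1\}$-valued function of i.i.d. variables $X_1,\dots,X_t$, then
$$h(\mathbb Ef)\le t\,\mathbb E\,h\big(\mathbb E[f\mid X_1,\dots,X_{t-1}]\big).$$

**(F4)** (Wendel, 1962.) Let the rows of a random $n\times d$ matrix be in linear general position, with joint law invariant under sign changes of rows. Its range meets any given open orthant with probability $\mathbb P\{B_{n-1}\le d-1\}$.

For a closed convex cone $T$ and $g\sim N(0,I_n)$, put $\|g\|_T=\sup\{g^\top u:u\in T,\ \|u\|\le1\}$. This is the norm of the projection of $g$ onto $T$. In the next two facts, $P$ is standard Gaussian.

**(F5)** (Gordon, 1988; Chandrasekaran et al., 2012, Section 3.) If $\mathbb E\|g\|_T\le\omega\le\sqrt{d-1}$, then
$$\mathbb P\{\ker P^\top\cap T\ne\{0\}\}\le\exp\big(-\tfrac12(\sqrt{d-1}-\omega)^2\big).$$

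**(F6)** (Amelunxen et al., 2014, Theorem 7.1.) If $s\geq0$ and $d\le\mathbb E\|g\|_T^2-s$, then
$$\mathbb P\{\ker P^\top\cap T=\{0\}\}\le4\exp\Big(-\frac{s^2}{8(\mathbb E\|g\|_T^2+s)}\Big).$$

### A.2 The projected polytope

For generic $P$, nonvanishing of minors gives the following property.

**(G)** The map $P^\top$ is injective on every subspace of dimension at most $d$ spanned by vectors in $\mathbb K^n$.

Put $Q=P^\top S$, so that $F(x)$ is the preimage of $Q^x$ in $S$. For $x\neq0$, the map $P^\top$ sends the direction space of $F(x)$ into $x^\perp$. By (G), this forces $\dim F(x)<d$, and $P^\top$ is then injective on $\operatorname{aff}F(x)$.

Hence visible faces correspond, by affine isomorphisms, to the faces of $Q$ of dimension less than $d$. In particular, faces of visible faces are visible. The visible vertices and edges form a copy of the graph of $Q$, so any two visible vertices are joined by a path of visible edges.

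For a visible vertex $v$, let $N_v=\{x:v\in F(x)\}$. This is the normal cone of $P^\top v$ in $Q$. It is full-dimensional, and $F(x)=\{v\}$ on its interior.

## B Proof

**Proof of Proposition 3.1.** Let $P^a$ be consistent and let $v$ be a visible vertex. Then $v\in W^\star(P^ax)$ on the interior of $N_v$, and by continuity on all of $N_v$. For a visible edge $e=[u,v]$, it follows that $x^\top P^{a\top}e=0$ on $N_u\cap N_v$. This cone spans $(P^\top e)^\perp$, so $P^{a\top}e$ is a multiple of $P^\top e$.

Conversely, let $P^a\in\mathcal L(P)$ be close to $P$. Take a visible vertex $v$ and any neighbor $u$ of $v$ in $S$. We claim that $(P^ax)^\top(u-v)$ and $(Px)^\top(u-v)$ have the same sign for all unit $x\in N_v$.

If $[u,v]$ is visible, this holds because its multiplier is close to one. Otherwise $(Px)^\top(u-v)>0$ for all such $x$, since equality would make $[u,v]$ a face of $F(x)$. By compactness, this inequality persists near $P$.

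There are finitely many pairs $(u,v)$, and the signs on the edges at an optimal vertex determine the optimal face. ∎

**Proof of Theorem 3.2.** In $\mathbb R^{n\times d}$ with the Frobenius inner product, let $H=P^\perp$ and $Y_e=\{ex^\top:x\in\mathbb R^d\}$. Since $\langle P^a,ex^\top\rangle=x^\top P^{a\top}e$, we have
$$\mathcal L(P)=\Big(\sum_{e\in E(P)}(Y_e\cap H)\Big)^\perp .$$
Fact (F1) applies to every set of edges of $S$, and hence to $E(P)$. It gives
$$\dim\mathcal L(P)=nd-\min\sum_j(d\operatorname{rank}E_j-1).$$
Restricting to $D$ lowers the dimension by $(n-\dim D)d$, which yields the formula. ∎

**Proof of Corollary 3.3.** Any limit point $P^a$ has unit norm and makes every observed response optimal. The contexts are almost surely dense, so $v\in W^\star(P^ax)$ throughout $N_v$ for each visible $v$. Every response at $x\neq0$ is a visible vertex. Thus $P^a$ is consistent, and it must equal $P/\|P\|_F$. ∎

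The next two lemmas hold for every polytope and every generic $P$. Given $P^a\in\mathcal L(P)$, group the visible edges into *classes* $E_1,\dots,E_m$ according to their distinct multipliers $\lambda_1,\dots,\lambda_m$. Put $U_j=\operatorname{span}E_j$, so that $P^{a\top}=\lambda_jP^\top$ on $U_j$.

**Lemma B.1.** *Any $d+1$ or fewer of the subspaces $U_j$ are linearly independent. In particular, three pairwise nonparallel visible edges that span a plane belong to one class.*

*Proof.* Suppose that $J$ indexes a minimal dependent family with $|J|\le d+1$. There is a relation $\sum_{j\in J}u_j=0$ with nonzero $u_j\in U_j\cap\mathbb K^n$. Applying $P^{a\top}$ gives $P^\top\sum_j\lambda_ju_j=0$. The $u_j$ span at most $d$ dimensions, so (G) gives $\sum_j\lambda_ju_j=0$. For any $i\in J$, the relation $\sum_j(\lambda_j-\lambda_i)u_j=0$ is nontrivial and shorter, a contradiction. ∎

**Lemma B.2.** *Let $\varphi$ map visible vertices to $\mathbb R^n$, with $\varphi(u)-\varphi(v)\in\{0,u-v\}$ on every visible edge $[u,v]$. If $x\ne0$, $w$ is a vertex of $F(x)$, and $u$ is any visible vertex, then $(Px)^\top(\varphi(u)-\varphi(w))\ge0$.*

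*Proof.* The graph of $Q$ has a path from $P^\top u$ to $P^\top w$ along which the objective $x$ does not increase. At each step, $(Px)^\top\varphi$ changes either by the same amount or by zero. ∎

**Proof of Theorem 3.4.** Suppose first that $E(P)$ is not connected. If it fails to span $D$, use the one-part partition in Theorem 3.2. Otherwise use the two parts of a splitting. In both cases $\operatorname{amb}(P)\ge2$.

Now let $E(P)$ be connected and let $P^a\in\mathcal L(P)$. It suffices to prove that $U_1,\dots,U_m$ are independent. Connectivity then forces $m=1$ and $U_1=D$. By Lemma B.1, we may assume $m\ge d+2$.

*Step 1: each class defines a summand of $Q$.* A two-dimensional 0/1 polytope projects injectively onto some pair of coordinates, so it is a triangle or a parallelogram. The edges of a visible triangle belong to one class by Lemma B.1. Opposite edges of a visible parallelogram also belong to one class. Therefore the oriented edge vectors of class $j$ sum to zero around every visible 2-face.

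Since $d\ge3$, these faces account for all 2-faces of $Q$, whose boundaries generate the cycles of its graph. Fix a visible vertex $v_0$. We can then define $\varphi_j(v)$ as the sum of the class-$j$ edge vectors along any visible path from $v_0$ to $v$. Thus
$$\varphi_j(v)\in\mathbb Z^n\cap U_j,\qquad v=v_0+\sum_j\varphi_j(v).$$
Let $Q_j$ be the convex hull of the points $P^\top\varphi_j(v)$. By Lemma B.2, $P^\top\varphi_j(w)$ minimizes $x$ over $Q_j$ whenever $w$ is a vertex of $F(x)$. Adding these minima over $j$ shows that $Q=P^\top v_0+\sum_jQ_j$.

*Step 2: within a visible face, the classes use disjoint coordinates.* For $x\ne0$, let
$$F_j(x)=\operatorname{conv}\{\varphi_j(w):w\text{ is a vertex of }F(x)\}.$$
Step 1 gives $P^\top F_j(x)\subseteq Q_j^x$. Conversely, each vertex of $Q_j^x$ is the unique minimizer over $Q_j$ of some $x'$ arbitrarily close to $x$. For such $x'$ we have $F(x')\subseteq F(x)$, so that vertex lies in $P^\top F_j(x)$. Hence $Q_j^x=P^\top F_j(x)$.

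It follows that $F(x)$ and $v_0+\sum_jF_j(x)$ have the same image $Q^x$. Both lie in $\operatorname{aff}F(x)$, because differences of $\varphi_j$ on $F(x)$ are sums of edge vectors of $F(x)$. Since $P^\top$ is injective there,
$$F(x)=v_0+\sum_jF_j(x).\tag{4}$$
The width of $F(x)$ in any coordinate is at most one. It is the sum of the widths of the $F_j(x)$, which are integers. So each coordinate varies on at most one $F_j(x)$.

*Step 3: the case $d\ge n/2+1$.* Fix $i\ne j$. Applying Lemma B.1 to these two classes and $d-1$ others gives
$$\dim(U_i+U_j)\le n-(d-1)\le d-1.$$
Choose $x\ne0$ orthogonal to $P^\top(U_i+U_j)$. Then $P^\top F_i(x)=Q_i^x=Q_i$, which has direction space $P^\top U_i$. By (G), $F_i(x)$ has direction space $U_i$. Likewise $F_j(x)$ has direction space $U_j$. Step 2 shows that $U_i$ and $U_j$ are supported on disjoint coordinates. This holds for all pairs, so all the subspaces are independent.

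*Step 4: the case of at most $d-2$ ones.* Choose one edge from each of $E_1,\dots,E_{d-1}$. Their images under $P^\top$ are independent by Lemma B.1 and (G). By (F2), there is $x\neq0$ such that none of $F_1(x),\dots,F_{d-1}(x)$ is a point.

Choose a varying coordinate for each. By Step 2 and (4), these coordinates are distinct and can be maximized simultaneously over $F(x)$. This produces a vertex with at least $d-1$ ones, a contradiction. So $m\ge d+2$ cannot occur in this case. ∎

**Lemma B.3.** *Let $S$ be a non-product 0/1 polytope, let $P$ have a density, and let $2\le t\le d$. Then $E(P_t)$ fails to span $D$ with probability at most $(n+1)\eta_t$. For every fixed splitting,*
$$\mathbb P\{E(P_t)\subseteq U\cup U'\}\le3\eta_t .$$

*Proof.* A vertex that is not confusable maps to a vertex of $P_t^\top S$ and is its only preimage in $S$. It is therefore visible. Fix $\dim D+1$ affinely independent vertices. If all are visible, the visible paths joining them span $D$. This proves the first bound.

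Let $\Pi,\Pi'$ be the projections of $D$ associated with the splitting, and fix a vertex $v_0$. There are vertices $u,v$ such that
$$z:=v_0+\Pi(u-v_0)+\Pi'(v-v_0)=v+\Pi(u-v)\notin S.$$
Otherwise $S$ would equal the product $v_0+\Pi(S-v_0)+\Pi'(S-v_0)$. The points $u,v,z$ do not depend on $P$.

Suppose that $E(P_t)\subseteq U\cup U'$ and that neither $u$ nor $v$ is confusable. Then $\Pi(u-v)$ is a sum of some of the edge vectors on a visible path from $v$ to $u$. Hence $z\in\mathbb Z^n\cap\operatorname{aff}S$.

Apply Lemma B.2 to the maps $\Pi(\cdot-v_0)$ and $\Pi'(\cdot-v_0)$. For every $x\ne0$ and every vertex $w$ of $F(x)$, we obtain
$$(P_tx)^\top(z-w)=(P_tx)^\top\Pi(u-w)+(P_tx)^\top\Pi'(v-w)\ge0 .$$
Thus no hyperplane strictly separates $P_t^\top z$ from $P_t^\top S$. Since $z\notin S$, the point $z$ is confusable. The event therefore requires that $u$ or $v$ is confusable, or that $z$ is an integer point and is confusable. ∎

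**Proof of Theorem 3.5.** When $E(P_t)$ spans $D$, there is a unique finest direct sum decomposition of $D$ such that every visible edge lies in one summand. Call these summands *blocks*. They are the spans of the connected components of the vector matroid on $E(P_t)$. Adding a column preserves visible edges, so blocks can only merge.

Let $M_t$ be the number of blocks minus one, and put $M_t=n$ if $E(P_t)$ does not span $D$. Then $M_t$ is nonincreasing, and $M_t=0$ exactly when $E(P_t)$ is connected. Write $\mu_t=\mathbb EM_t$. It suffices to show that $\mu_d\le n^{-2}$, so suppose otherwise.

Condition (1) and $d\le n$ force $n>100$. Since $\eta_t$ is nonincreasing, Lemma B.3 shows that spanning fails with probability at most $2n^{-9}$ at each $t\ge d_0$.

Fix $t$ with $d_0<t\le d$. Let $\Sigma$ be the set of splittings whose two parts are spanned by vectors in $\{0,\pm1\}^n$, so that $|\Sigma|\le n3^{n^2}$. For $\sigma=(U,U')\in\Sigma$, let $f_\sigma$ indicate that $E(P_t)$ spans $D$, that $U$ is a block, and that $U'$ is the sum of the other blocks. Put
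$$q_\sigma=\mathbb Ef_\sigma,\qquad p_\sigma=\mathbb E[f_\sigma\mid P_{t-1}].$$
Lemma B.3 gives $q_\sigma\le3\exp(-\Lambda)\le\exp(-\Lambda/2)$. Moreover, $\sum_\sigma q_\sigma\ge\mu_t-2n^{-8}\ge\mu_t/2$. Summing (F3) over $\sigma$ gives
$$\frac{\Lambda\mu_t}{4}\le\sum_\sigma h(q_\sigma)\le d\,\mathbb E\sum_\sigma h(p_\sigma).\tag{5}$$

To bound the right side, we use two consequences of $\log s\le s-1$:
$$h(p)\le1-p,\qquad h(p)\le p\log(1/\alpha)+\alpha\quad(\alpha>0).\tag{6}$$

Condition on $P_{t-1}$, and first suppose that $E(P_{t-1})$ spans $D$. If $p_\sigma>0$, then $U$ is the sum of a nonempty proper set $J$ of old blocks, and $U'$ is the sum of the rest. Write $p_J$ for $p_\sigma$. Let $N$ count the old blocks that take part in a merger at step $t$. Then $N\le2(M_{t-1}-M_t)$, and
$$\sum_{|J|=1}(1-p_J)\le\mathbb E[N\mid P_{t-1}],\qquad\sum_{|J|\ge2}|J|\,p_J\le\mathbb E[N\mid P_{t-1}].$$
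Use the first inequality of (6) when $|J|=1$. Otherwise use the second with $\alpha=n^{-4|J|}$. These values of $\alpha$ sum to at most $\sum_{s\ge2}n^{-3s}\le2n^{-6}$. Since $2(1+4\log n)\le10\log n$, we obtain
$$\sum_\sigma h(p_\sigma)\le10\log n\;\mathbb E[M_{t-1}-M_t\mid P_{t-1}]+2n^{-6}.$$

If $E(P_{t-1})$ does not span $D$, use $\sum_\sigma p_\sigma\le n$ and $\alpha=1/|\Sigma|$. This gives $\sum_\sigma h(p_\sigma)\le n\log|\Sigma|+1\le2n^3$. The case contributes at most $4n^{-6}$ in expectation.

Substituting into (5) yields
$$\frac{\Lambda\mu_t}{4}\le10\,d\log n\,(\mu_{t-1}-\mu_t)+6n^{-5}.$$
Since $\mu_t>n^{-2}$, the last term is at most $\Lambda\mu_t/8$. Hence
$$\mu_{t-1}\ge(1+\theta)\mu_t,\qquad\theta=\frac{\Lambda}{80\,d\log n}.$$
Iterating and using $\mu_{d_0}\le n$ gives $(1+\theta)^{d-d_0}\le n^3$. As $\log(1+\theta)\ge\theta/(1+\theta)$, we get
$$d-d_0\le3\log n+240\,(d/\Lambda)\log^2n,$$
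which contradicts (1). ∎

**Proof of Theorem 3.7.** Fix $z\in\mathbb Z^n$. Suppose that the range of $P_t$ contains a vector $c$ with $c_i<0$ wherever $z_i\ge1$ and $c_i>0$ wherever $z_i\le0$. Then $c^\top(w-z)>0$ for all $w\in[0,1]^n\setminus\{z\}$, so $z$ is not confusable. By (F4), $\eta_t\le\mathbb P\{B_{n-1}\ge t\}$.

Put $s=(n\log n)^{2/3}$, $d_0=\lceil n/2+s\rceil$ and $\Lambda=2s^2/n$. Hoeffding's inequality gives $\eta_{d_0}\le\exp(-\Lambda)$. For large $C$, the hypothesis and $d\le n$ force $n$ to be large, so $\Lambda\ge10\log n$. Also $(d/\Lambda)\log^2n\le s/2$, so (1) holds. Theorem 3.5 gives connectivity with the stated probability, and Theorem 3.4 gives identification. ∎

For the remaining results, let $\Delta=\{w\in[0,1]^n:\sum_iw_i=k\}$ and $y=\mathbf e_1+\dots+\mathbf e_k$. The cone generated by $\Delta-y$ is
$$T=\Big\{u:\ \sum_iu_i=0,\ \ u_i\le0\ (i\le k),\ \ u_i\ge0\ (i>k)\Big\}.$$
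Let $\tau$ attain the minimum in (2). For $g\sim N(0,I_n)$, define $\zeta_i=-(\tau-g_i)_+$ for $i\le k$ and $\zeta_i=(g_i-\tau)_+$ for $i>k$. Every $u\in T$ satisfies $g^\top u=(g-\tau\mathbf 1)^\top u\le\zeta^\top u$. Therefore
$$\mathbb E\|g\|_T^2\le\mathbb E\|\zeta\|^2=\delta.\tag{7}$$

The point $z$ in Lemma B.3 need not be binary. The next lemma shows that other integer points are essentially no harder to separate.

**Lemma B.4.** *Let $z\in\mathbb Z^n$ have coordinate sum $k$, and let $T_z$ be the cone generated by $\Delta-z$. Then $\mathbb E\|g\|_{T_z}\le\sqrt\delta+C\sqrt{\log n}$.*

*Proof.* For binary $z$, use (7) and symmetry. Otherwise $\rho=\operatorname{dist}(z,\Delta)\ge1$. For $\theta>0$ and any $z'$ within distance $1/\theta$ of $\Delta$, define
$$\Psi_\theta(z',g)=\max\{\theta g^\top(w-z'):w\in\Delta,\ \theta\|w-z'\|\le1\}.$$
This function is 1-Lipschitz in $g$. It is concave in $z'$, being a partial maximum of a linear function over a convex set. Its expectation is invariant under permutations of the coordinates of $z'$.

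The vector $y$ is a convex combination of permutations of $z$. To see this, repeatedly move one unit from an entry to another entry that is smaller by at least two. Each move produces a convex combination of the current vector and a transposition of it. The sum of squares decreases, and the process ends at a permutation of $y$. Concavity and (7) now give, for $\theta\le1/\rho$,
$$\mathbb E\Psi_\theta(z,g)\le\mathbb E\Psi_\theta(y,g)\le\mathbb E\|g\|_T\le\sqrt\delta .$$

Every unit vector of $T_z$ equals $\theta(w-z)$ for some $w\in\Delta$ and $1/(\rho+\sqrt n)\le\theta\le1/\rho$. Round $\theta$ down to the grid $\theta_i=\rho^{-1}(1+1/n)^{-i}$, where $0\le i\le n^2$. This shows that
$$\|g\|_{T_z}\le(1+1/n)\max_i\Psi_{\theta_i}(z,g)_+ .$$
By Gaussian concentration, the expected maximum is at most $\sqrt\delta+\sqrt{2\log(n^2+2)}$. Since $\delta\le n$, the lemma follows. ∎

**Proof of Theorem 3.8.** Put
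$$\ell=\log^2n,\qquad s=\delta^{2/3}\ell^{1/3}+\ell,\qquad\Lambda=500\ell+\delta^{1/3}\ell^{2/3}.$$
Let $\omega$ be the bound in Lemma B.4, and set $d_0=1+\lceil(\omega+\sqrt{2\Lambda})^2\rceil$. Then
$$d_0=\delta+O(\sqrt{\delta\Lambda}+\Lambda)=\delta+O(s).$$
Since $S\subseteq\Delta$, a point $z$ can be confusable under $P_{d_0}$ only if $\ker P_{d_0}^\top$ meets $T_z$ nontrivially. Thus (F5) gives $\eta_{d_0}\le\exp(-\Lambda)$. Furthermore,
$$250\,d\ell/\Lambda\le(d-\delta)/2+250s,$$
so (1) holds when $d-\delta\ge Cs$. Finally, $d\ge k+2$ by (3). Theorems 3.5 and 3.4 complete the proof. ∎

**Proof of Proposition 3.9.** Relabel the items so that $a_1$ is largest, and fix $j\ne1$. Starting from the empty set, add items other than $1$ and $j$ until their total weight exceeds $b-a_1-a_j$. Each item weighs at most $a_1$. The resulting set $I$ therefore leaves a budget $b'=b-\sum_{i\in I}a_i$ in $(0,a_1+a_j)$.

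Restrict $x$ to the $(d-2)$-dimensional subspace on which $(Px)_1=(Px)_j=0$, and apply (F4) to the other $n-2$ rows. Except with probability $\mathbb P\{B_{n-3}\ge d-2\}$, some such $x$ makes the costs negative on $I$ and positive outside $I\cup\{1,j\}$. Then $F(x)$ is a translate of the polygon
$$\{(w_1,w_j)\in[0,1]^2:a_1w_1+a_jw_j\le b'\}.$$
It has edges parallel to $\mathbf e_1$, to $\mathbf e_j$ and to the budget line. By Lemma B.1, the directions $\mathbf e_1$ and $\mathbf e_j$ have the same multiplier. If this holds for all $j$, then $\mathcal L(P)=\operatorname{span}\{P\}$. A union bound over $j$ finishes the proof. ∎

**Proof of Proposition 4.1.** The facet normals of a zonotope are the normals of the hyperplanes spanned by its generators. For $Z$ they are $\pm\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$. The relation
$$\mathbf e_n=\mathbf e_1+\sum_{i=2}^n(\mathbf e_i-\mathbf e_{i-1})$$
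verifies the facet condition.

The edges of $Z$ have $n+1$ directions. All are visible, since $P^\top Z$ is a zonotope with pairwise nonparallel generators. Partitioning the visible edges by direction in Theorem 3.2 gives the value $n+1-d$. ∎

**Proof of Theorem 4.2.** The polytope $K$ satisfies the facet condition with the normals $-\mathbf e_1,\dots,-\mathbf e_n,\mathbf 1$. The polytope $R$ is a pyramid with apex $y$, and its base lies in $\sum_{j>k}w_j=1$. Its apex is adjacent to every other vertex, which is impossible in a product. So neither polytope is a product.

(a) By (F4) and Hoeffding's inequality, the range of $P$ misses the open negative orthant with probability at least $1-\exp(-2s^2/n)$. If a cost $c$ has a nonnegative coordinate, its optimal face over the cube meets $K$. This intersection is $W^\star(c)$, and it depends only on the signs of $c$. Positive row scalings preserve those signs.

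(b) The cone generated by $R-y$ is $T$. If $\ker P^\top$ meets $T$ nontrivially, another point of $R$ has the same image as $y$, so $y$ is not visible. All visible edges then lie in the base and fail to span $D$. By Theorem 3.2, $P$ is not identified.

It remains to bound $\mathbb E\|g\|_T^2$ from below. Put $\xi=\sum_i\zeta_i$. The first-order condition in (2) gives $\mathbb E\xi=0$, so independence gives $\mathbb E\xi^2\le\delta$.

Let $\nu$ spread the amount $-\xi$ equally over coordinates $1,\dots,k$ if $\xi>0$, and over coordinates $k+1,\dots,2k$ otherwise. Then $u=\zeta+\nu\in T$ and $\mathbb E\|\nu\|^2\le\delta/k$. Write $g'=g-\tau\mathbf 1$. Since $g^\top u=g'^\top u$ and $g'^\top\zeta=\|\zeta\|^2$,
$$\|g\|_T^2\ge2g^\top u-\|u\|^2=\|\zeta\|^2+2(g'-\zeta)^\top\nu-\|\nu\|^2 .$$
We have $|g'_i-\zeta_i|\le|g'_i|$ and $\sum_{i\le2k}\mathbb E(g_i')^2=2k(1+\tau^2)\le2\delta$. The Cauchy–Schwarz inequality and (3) give
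$$\mathbb E\|g\|_T^2\ge\delta-4\delta/\sqrt k\ge\delta-O(\sqrt{\delta\log n}).$$
For large $C$, we may therefore apply (F6) with $s=8\sqrt{\delta\log n}$, and the hypothesis forces $s\le\delta$. Using (7), the probability that $\ker P^\top\cap T=\{0\}$ is at most $4\exp(-s^2/(16\delta))=4n^{-4}\le n^{-2}$. ∎
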